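# When Maximum Entropy Updating Respects Causal Counterfactuals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hunter showed that maximum entropy updating over orderings of possible worlds preserves the prior over causes and turns probabilities of counterfactuals into conditional probabilities. His theorem covers one binary effect, mutually exclusive antecedents, and a special prior. This paper determines how far it extends when there are finitely many worlds. For any list of unnested counterfactuals and any prior on orderings, a necessary and sufficient condition is given for each conclusion to hold at all consistent values of the constraints. For priors obtained by sampling worlds from a strictly positive distribution, the condition for the second conclusion is reduced to an identity on the worlds themselves. It follows that if the antecedents for each variable cover all cases, and the probabilities of the counterfactuals can be assigned freely, then updating the uniform prior yields the product of those probabilities. This includes every finite Bayesian network and some systems with no causal order. Finally, Hunter's example with overlapping antecedents is solved for any number of causes.

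**KEYWORDS:** *maximum entropy updating, counterfactuals, Bayesian networks, cyclic causation, independence of conditionals*

## INTRODUCTION

Pearl objected that maximum entropy updating (MAXENT) can make two independent causes dependent merely because it is told how they produce an effect. Hunter [1] replied that such information should be expressed by counterfactuals, and he proved that the difficulty then disappears for a single effect. Later treatments of larger systems change the method of inference. Lukasiewicz [2] maximizes entropy one variable at a time along an acyclic graph, and Williamson [3] adds constraints that shield causes from their effects. Janzing [4] derives a sequential rule for a cause and its effect from a postulate that separates their constraints.

This paper keeps Hunter's semantics and uses a single, unmodified application of MAXENT. It establishes three things: (1) the priors and counterfactuals for which his conclusions hold can be characterized exactly; (2) for a family of priors containing his, the conclusions hold for every complete causal description whose probabilities can be assigned freely; and (3) in his example where they fail, the posterior and the sign of each dependence between causes can be found explicitly.

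The next section reviews MAXENT, and the third states Hunter's theorem. The fourth gives the characterizations. The fifth applies them to causal systems, and the sixth treats overlapping antecedents. The last section discusses limitations. Proofs of the numbered results are in the appendix.

## MAXIMUM ENTROPY UPDATING

Let $R$ be a prior on a finite space, and let the constraints $\Gamma$ define a closed convex set of distributions. Call $\Gamma$ *consistent* with $R$ if some member of that set vanishes wherever $R$ does. Then $\mathrm{MAXENT}(R,\Gamma)$ is the unique member that minimizes

$$D(Q\|R)=\sum_s Q(s)\log\frac{Q(s)}{R(s)}.$$

We use the following standard facts [5, 6]. Let $T=(T_1,\dots,T_m)$ be a vector of zero-one variables. The vectors $p$ for which the constraint $E\,T=p$ is consistent form a polytope. For $x\in(0,\infty)^m$, put

$$x^T=\prod_j x_j^{T_j},\qquad Q_x(s)=\frac{R(s)\,x^{T(s)}}{E_R\,x^T},\qquad p(x)=E_{Q_x}T.$$

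Then $Q_x$ is the posterior for the constraint $E\,T=p(x)$. Moreover, every point in the relative interior of the polytope is $p(x)$ for some $x$.

## COUNTERFACTUALS AND HUNTER'S THEOREM

Let $W$ be a finite set of worlds and $\Omega$ the set of its linear orderings. A proposition is a subset of $W$, and it is true at an ordering if it contains the first world. Conjunction is written by juxtaposition. For propositions $A\neq\emptyset$ and $C$, the counterfactual $A\,\Box\!\!\to C$ is true at an ordering if the earliest member of $A$ belongs to $C$. This is Hunter's form of Stalnaker's semantics [7].

Hunter takes worlds to be truth assignments to causes $A_1,\dots,A_k$ and an effect $C$. Let $S_1,\dots,S_r$ be the *atoms* over the causes, that is, their possible combinations of truth values. A distribution $P$ on the atoms is extended to $\Omega$ by dividing $P(S_i)$ equally among the orderings at which $S_i$ is true. His Theorem 2 says that the posterior $Q$ for the constraints $\mathrm{Prob}(S_i\,\Box\!\!\to C)=p_i$ satisfies

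$$Q(S_i)=P(S_i)\qquad\text{and}\qquad Q(C\mid S_i)=p_i.$$

Now take any list of counterfactuals $A_j\,\Box\!\!\to C_j$, $j=1,\dots,m$, with truth values $T_j$. Call the list *transparent* for a prior $R$ if, for every consistent $p$, the posterior for $E\,T=p$ satisfies

$$Q(A_jC_j)=p_j\,Q(A_j),\qquad j=1,\dots,m. \tag{1}$$

Transparency is Hunter's second conclusion, in a form that allows $Q(A_j)=0$.

## WHICH PRIORS AND WHICH COUNTERFACTUALS?

Hunter ends his paper by observing that his proof needs a neutral prior, under which certain conditional probabilities equal $1/2$. The first theorem gives the exact requirements. For a set $I$ of indices, write $T_I=(T_j)_{j\in I}$.

**THEOREM 1.** *Let $R$ be any prior on $\Omega$, and take any finite list of counterfactuals.*

*(i) A proposition keeps its prior probability for every consistent $p$ if and only if it is independent of $T$ under $R$.*

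*(ii) The list is transparent for $R$ if and only if $\{1,\dots,m\}$ can be partitioned into blocks such that, for each block $I$ and each $j\in I$, the vector $T_I$ is independent under $R$ of the pair $(T_{I^c},1_{A_j})$.*

*(iii) If the list is not transparent, then (1) fails for almost every consistent $p$, with respect to Lebesgue measure on the affine hull of the polytope.*

Clause (i) is elementary. Clauses (ii) and (iii) show that (1) holds either always or almost never, and they say which. Their condition, however, concerns a space of $|W|!$ points. For the usual priors it can be reduced to a condition on $W$.

### A Criterion in the Space of Worlds

Let $\mu$ be a strictly positive distribution on $W$. Draw worlds $w_1,w_2,\dots$ independently from $\mu$ and delete repetitions. Call the distribution of the resulting ordering $P_\mu$. This construction is due to van Fraassen [8]; see also Flaminio, Godo, and Hosni [9]. When $\mu$ is uniform, so is $P_\mu$.

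A *question* $a$ consists of a nonempty antecedent $A_a$ and a function $Y_a$ on $A_a$. Its *answer* $Z_a$, at an ordering, is the value of $Y_a$ at the earliest member of $A_a$. Let $\mu_a$ be the distribution of $Y_a$ under $\mu(\cdot\mid A_a)$. Given a finite family of questions and a distribution $q_a$ on the range of each $Y_a$, put

$$\mu_q(w)=\mu(w)\prod_{a:\,w\in A_a}\frac{q_a(Y_a(w))}{\mu_a(Y_a(w))}. \tag{2}$$

For a single question, (2) is the rule that Bradley [10] calls Adams conditioning. For several questions it need not define a probability distribution.

A list of counterfactuals determines one question for each distinct antecedent. The function $Y_a$ records the truth values of all consequents paired with that antecedent.

**THEOREM 2.** *For strictly positive $\mu$ and any finite list of counterfactuals, the following are equivalent:*

*(a) The list is transparent for $P_\mu$.*

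*(b) The answers to its questions are mutually independent under $P_\mu$.*

*(c) $\sum_w\mu_q(w)=1$ for every choice of the $q_a$.*

*When these hold, the posterior on $W$ for any consistent $p$ is $\mu_q$, where $q_a$ is the MAXENT update of $\mu_a$ on the constraints with antecedent $A_a$.*

Thus updating can be done one antecedent at a time, without constructing $\Omega$, for every list that is transparent for $P_\mu$.

Some instances of (b) are known. The product rule for two conditionals with exclusive antecedents is discussed in [11], and independence of the nested conditionals that define an ordering is shown in [9]. Independence of pairs of conditionals is also studied in [12]. Theorem 2 treats arbitrary families and connects their independence to updating.

In two cases the criterion is purely combinatorial. For the second, let $W$ consist of all truth assignments to some propositional variables. A *rule* is a counterfactual $A\,\Box\!\!\to X$, where $A$ is a consistent conjunction of literals and $X$ is a variable not occurring in $A$. A *cycle* is a cyclic sequence of distinct rules in which each consequent occurs, negated or not, in the next antecedent.

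**COROLLARY.** *(i) Suppose no $Y_a$ is constant. The list is transparent for every $P_\mu$ if and only if any two distinct antecedents that intersect can be labeled so that $A_b\subset A_a$ and $Y_a$ is constant on $A_b$.*

*(ii) A list of distinct rules is transparent for the uniform prior if and only if no world satisfies the antecedents of two rules with the same consequent, and no world satisfies all the antecedents of a cycle.*

A similar restriction on cycles is used, as a sufficient condition for defining a distribution, in contingent Bayesian networks [13].

## CAUSAL SYSTEMS

Let $X_1,\dots,X_n$ be variables with finite value sets $V_i$, each of size at least two, and let $W=V_1\times\dots\times V_n$. A *complete causal description* assigns to each $X_i$ a family $\mathcal A_i$ of nonempty antecedents whose union is $W$. Each $A\in\mathcal A_i$ gives the question "What value would $X_i$ have if $A$ were true?", with answer $Z_{i,A}$. We assume neither that the antecedents are exclusive nor that the variables are causally ordered.

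A *table* $q$ assigns a distribution $q_{i,A}$ on $V_i$ to each question. The description is *well posed* if, for every table, some measure on $\Omega$ satisfies all the equations

$$\mathrm{Prob}(A\,\Box\!\!\to X_i=v)=q_{i,A}(v).$$

Any updating method needs this property if it is to accept all tables as constraints.

A *response* $z$ assigns a value $z_{i,A}\in V_i$ to each question. A world $w$ *solves* $z$ if $w_i=z_{i,A}$ whenever $w\in A\in\mathcal A_i$. A set of variables is *closed* if the antecedents assigned to its members depend only on its members.

For a table $\pi$, define

$$P_\pi(s)=\frac1{|\Omega|}\prod_{i}\prod_{A\in\mathcal A_i}|V_i|\,\pi_{i,A}(Z_{i,A}(s)).$$

The uniform table gives the uniform measure on $\Omega$.

**THEOREM 3.** *A complete causal description is well posed if and only if each $\mathcal A_i$ is a partition and every response has exactly one solution. In that case every $P_\pi$ is a probability measure.*

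*Suppose the description is well posed. Let $\Gamma$ confine the distribution of each $Z_{i,A}$ to a closed convex set consistent with $\pi_{i,A}$, and let $q_{i,A}$ be the MAXENT update of $\pi_{i,A}$ on that set. Then $Q=\mathrm{MAXENT}(P_\pi,\Gamma)$ equals $P_q$, and:*

*(i) A closed set of variables whose questions are unconstrained keeps its prior joint distribution.*

*(ii) $Q(X_i=v\mid A)=q_{i,A}(v)$ whenever $A\in\mathcal A_i$ and $Q(A)>0$.*

*(iii) If $A_i(w)$ is the member of $\mathcal A_i$ containing $w$, then*

$$Q(w)=\prod_{i=1}^n q_{i,A_i(w)}(w_i). \tag{3}$$

Hunter's theorem is a case with $n=2$. Let $X_1$ name the true atom and $X_2$ the truth value of $C$. Take $\mathcal A_1=\{W\}$ and $\mathcal A_2=\{S_1,\dots,S_r\}$, with $\pi_{1,W}=P$ and each $\pi_{2,S_i}$ uniform. Then $P_\pi$ is his prior, and clauses (i) and (ii) are his conclusions.

Systems that are uniquely solvable for every response are known in physics as *process functions* (Baumeler and Wolf [14]). For partitions, it is known that solvability for every response implies uniqueness [15]. The link between counting solutions and normalizing products such as (3) is also known [14, 16]. The new point is that these are exactly the systems for which MAXENT over orderings returns (3) for every table.

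### Bayesian Networks

Given a directed graph on the variables, let $\mathcal A_i$ consist of the configurations of the parents of $X_i$. If the graph is acyclic, every response has one solution, found by working from parents to children. If there is a directed cycle, label two values of each of its variables 0 and 1. Let each variable on the cycle take value 1 when its predecessor does and 0 otherwise, except for one variable that does the opposite. This response has no solution. So the description is well posed exactly when the graph is acyclic.

One update of the uniform prior therefore recovers any finite Bayesian network, with no independence assumption among the constraints. With convex constraints, it yields the network of local entropy maximizers. By Theorem 4.5 of [2], that network is Lukasiewicz's sequential maximum entropy model of a credal network. His model is thus the marginal of an ordinary MAXENT posterior.

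### A Party with No First Mover

Theorem 3 also applies where sequential methods have no variable to start from. Let $A$, $B$, and $C$ say that Ann, Ben, and Cora attend a party. Each guest finds one situation awkward: $\bar BC$ for Ann, $\bar CA$ for Ben, and $\bar AB$ for Cora. Each guest's antecedents are that situation and its negation, so each depends on both of the others. This is the three-party process of Araújo and Feix, presented in [17].

The awkward situations are exclusive and cover all worlds except $ABC$ and $\bar A\bar B\bar C$. If $a,b,c\in\{0,1\}$ are the guests' responses outside their awkward situations, the number of solutions is

$$abc+(1-a)(1-b)(1-c)+(1-b)c+(1-c)a+(1-a)b=1.$$

The description is therefore well posed. Suppose each guest would attend with probability 0.2 in the awkward situation and 0.7 otherwise. Updating the uniform prior gives:

| Event | $ABC$ | $AB\bar C$ | $A\bar BC$ | $A\bar B\bar C$ | $\bar ABC$ | $\bar AB\bar C$ | $\bar A\bar BC$ | $\bar A\bar B\bar C$ |
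|---|---|---|---|---|---|---|---|---|
| Probability | 0.343 | 0.042 | 0.042 | 0.168 | 0.042 | 0.168 | 0.168 | 0.027 |

## THE PUZZLE OF OVERLAPPING ANTECEDENTS

Hunter found that constraints on $A\,\Box\!\!\to C$ and $B\,\Box\!\!\to C$ can make $A$ and $B$ dependent. By the corollary, this list is not transparent for the uniform prior. Its posterior can still be found, for any number of causes. Write $[k]=\{1,\dots,k\}$. Describe a world by the set $U\subseteq[k]$ of true causes and a sign $c=\pm1$, which is positive when $C$ is true.

**THEOREM 4.** *Let the prior on $\Omega$ be uniform, and let the constraints be $\mathrm{Prob}(A_i\,\Box\!\!\to C)=p_i$, where $0<p_i<1$ and $i\in[k]$. For $t\in(-1,1)^k$ put*

$$G(J)=\frac12\int_{-1}^1\prod_{i\in J}(1+t_iy)\,dy.$$

*Exactly one such $t$ satisfies*

$$(2p_i-1)\,G([k])=\frac12\int_{-1}^1(y+t_i)\prod_{j\ne i}(1+t_jy)\,dy,\qquad i\in[k], \tag{4}$$

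*and for this $t$ the posterior on worlds is*

$$Q(U,c)=\frac{G([k]\setminus U)}{2^{k+1}\,G([k])}\prod_{i\in U}(1+ct_i). \tag{5}$$

*For $i\ne j$, given any truth values of the other causes, the covariance of $A_i$ and $A_j$ has the sign of $t_it_j$. The causes are mutually independent under $Q$ if and only if there is an $i$ such that $p_j=(1+p_i)/3$ for all $j\ne i$.*

For two causes, (4) shows that the covariance has the sign of

$$(3p_1-p_2-1)(3p_2-p_1-1).$$

Two counterfactuals that are both more likely than not can therefore make the causes negatively correlated, as with $p_1=0.95$ and $p_2=0.6$. For Hunter's values 0.9 and 0.8, we get $t\approx(0.744,0.413)$ and:

| Event | $ABC$ | $AB\bar C$ | $A\bar BC$ | $A\bar B\bar C$ | $\bar ABC$ | $\bar AB\bar C$ | $\bar A\bar BC$ | $\bar A\bar B\bar C$ |
|---|---|---|---|---|---|---|---|---|
| Probability | 0.280 | 0.017 | 0.198 | 0.029 | 0.160 | 0.066 | 0.125 | 0.125 |

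These figures correct the table in [1]. In particular, (5) forces the last two entries to be $1/8$, where [1] has 0.115. The positive correlation reported there is confirmed.

General overlaps are computationally hard.

**PROPOSITION.** *Computing the exact posterior probabilities of the atoms is #P-hard under Turing reductions, even with one effect, a uniform prior, an explicitly listed $W$, and consistent constraints of probability 0 or 1 whose antecedents contain at most two atoms.*

## DISCUSSION

For a complete description, Hunter's defense of MAXENT needs neither acyclicity nor a rule that processes causes before effects. It needs only that the probabilities of the counterfactuals can be chosen freely. The uniform prior then makes their answers independent, and the product formula follows. When the probabilities cannot be chosen freely, some tables are satisfied by no measure on $\Omega$. So no other prior or updating rule could handle a larger class of complete descriptions within this semantics.

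There are three limitations. All spaces here are finite, and counterfactuals are not nested. The criterion of Theorem 2 avoids $\Omega$, but no polynomial-time test for it is claimed. Finally, Theorem 3 does not say that counterfactuals outside the description receive the probabilities that a theory of interventions would give them.

## APPENDIX

We begin with a standard property of MAXENT.

**LEMMA 1.** *Let random variables $Z_a$ be independent under $R$, with distributions $\pi_a$. Constrain the distribution of each to a closed convex set consistent with $\pi_a$, and let $q_a$ be the MAXENT update of $\pi_a$. Then the posterior is $R\prod_a q_a(Z_a)/\pi_a(Z_a)$.*

**Proof.** Let $Q$ satisfy the constraints, with $D(Q\|R)$ finite. Let $Q_Z$ and $Q_a$ be its joint and marginal distributions for the $Z_a$. Marginalization does not increase $D$, so

$$D(Q\|R)\ge D\Big(Q_Z\Big\|\prod_a\pi_a\Big)=D\Big(Q_Z\Big\|\prod_aQ_a\Big)+\sum_aD(Q_a\|\pi_a)\ge\sum_aD(q_a\|\pi_a).$$

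The stated measure satisfies the constraints and attains this bound. □

**Proof of Theorem 1.** Put $F(x)=E_R\,x^T$ and, for a proposition $S$, put $F_S(x)=E_R[1_Sx^T]$. Then $Q_x(S)=F_S(x)/F(x)$.

(i) If $S$ always keeps its probability, then $F_S=R(S)F$, and comparing coefficients gives independence. Conversely, Lemma 1 with the single variable $T$ shows that every posterior has a density depending only on $T$. Such a density preserves the probability of an event independent of $T$.

(ii) Suppose the blocks exist. Each $T_I$ is independent of all the others together, so these vectors are mutually independent. By Lemma 1, the posterior density is a function of $T_I$ times a function of $T_{I^c}$. Hence, for $j\in I$, $T_I$ remains independent of $(T_{I^c},1_{A_j})$. The event $A_jC_j$ is the intersection of $A_j$ with $\{T_j=1\}$, so (1) follows.

For the converse we factor $F$, using an idea related to tests for variable-disjoint factors of multilinear polynomials [18]. Write $F$ as a product of irreducible real polynomials, each equal to 1 at $(1,\dots,1)$. Since $F$ has degree at most one in each variable, no variable occurs in two factors. Take the sets of variables of the factors as blocks. If $x_j$ does not occur in $F$, then $T_j=0$ almost surely, and $\{j\}$ serves as a further block.

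Let $f$ be the factor with block $I$, and let $j\in I$. Setting the variables outside $I$ to 1 shows that $f$ is the generating polynomial of $T_I$. If (1) holds for every $Q_x$, then

$$x_j\frac{\partial}{\partial x_j}\frac{F_{A_j}}{F}=Q_x(A_jC_j)-p_j(x)\,Q_x(A_j)=0.$$

Thus $F_{A_j}F^*=F\,F_{A_j}^*$, where the star denotes setting $x_j=1$. The nonzero polynomial $F^*$ does not involve $x_j$, so $f$ does not divide it. By unique factorization, $f$ divides $F_{A_j}$. Therefore

$$F_{A_j}=fh,\qquad F-F_{A_j}=fh'$$

for polynomials $h$ and $h'$, which by degree involve no variable of $I$. Comparing coefficients in these two identities shows that $T_I$ is independent of $(T_{I^c},1_{A_j})$.

(iii) The converse just proved used only the measures $Q_x$. So if transparency fails, then for some $j$ the function

$$\theta\mapsto Q_{e^\theta}(A_jC_j)-p_j(e^\theta)\,Q_{e^\theta}(A_j)$$

is real analytic and not identically zero. Let $L$ be the linear space parallel to the affine hull of the polytope. The measure $Q_{e^\theta}$ depends only on the orthogonal projection of $\theta$ to $L$. Hence the function is not identically zero on $L$, and its zeros there form a null set. The smooth map $\theta\mapsto p(e^\theta)$ takes $L$ onto the relative interior of the polytope. As the dimensions agree, it takes null sets to null sets. The relative boundary is also null. □

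For the remaining proofs, fix $\mu$ and a finite family of questions, now allowing repeated antecedents. Given real functions $g_a$ and a set $J$ of questions, put

$$g_J=\prod_{a\in J}g_a(Z_a),\qquad G(J)=E_{P_\mu}\,g_J,\qquad M(J)=\sum_{w\in\bigcap_{a\in J}A_a}\mu(w)\prod_{a\in J}g_a(Y_a(w)).$$

The first draw settles the questions whose antecedents it satisfies. The others are settled by the later draws, which form an independent copy of the whole sequence. Therefore

$$E[g_J\mid w_1=w]=G(\{a\in J:w\notin A_a\})\prod_{a\in J:\,w\in A_a}g_a(Y_a(w)). \tag{6}$$

This is the recursion behind the familiar formulas for conjunctions of conditionals [8, 19]. For a single question it shows that $Z_a$ has distribution $\mu_a$.

Call $g_a$ *centered* if its mean under $\mu_a$ is zero. Suppose that $J\ne\emptyset$ and that $G$ vanishes on all nonempty proper subsets of $J$. Then the right side of (6) is zero unless $w$ satisfies all the antecedents in $J$ or none of them. Averaging (6) over $W$, and separately over $A_b$, gives

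$$\mu\Big(\bigcup_{a\in J}A_a\Big)\,G(J)=M(J)=E[1_{A_b}(w_1)\,g_J],\qquad b\in J. \tag{7}$$

**LEMMA 2.** *The following are equivalent:*

*(α) The $Z_a$ are mutually independent under $P_\mu$.*

*(β) $M(J)=0$ for every nonempty $J$ and all centered $g_a$.*

*(γ) Every $\mu_q$ sums to 1.*

*When they hold, the measure $P_\mu\prod_aq_a(Z_a)/\mu_a(Z_a)$ has marginal $\mu_q$ on $W$, and*

$$\mu_q(A_a,\ Y_a=y)=q_a(y)\,\mu_q(A_a). \tag{8}$$

**Proof.** Every function is a constant plus a centered function. Hence (α) holds exactly when $G(J)=0$ for every nonempty $J$ and all centered $g_a$. By (7) and induction on $|J|$, this is equivalent to (β).

Write $q_a/\mu_a=1+g_a$, so that $g_a$ is centered. Expanding (2) gives

$$\sum_w\mu_q(w)=1+\sum_{J\ne\emptyset}M(J).$$

Thus (β) implies (γ). Conversely, for centered $g_a$ and all small real $t_a$, the functions $(1+t_ag_a)\mu_a$ are distributions. By (γ), the polynomial $\sum_{J\ne\emptyset}M(J)\prod_{a\in J}t_a$ vanishes near the origin, which gives (β).

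To obtain the marginal, apply (6) with $g_a=q_a/\mu_a$. By (α), every value of $G$ is then 1.

Finally, the left side of (8) has the form $q_a(y)\kappa(y)$, where $\kappa(y)$ does not depend on $q_a$. Nor does $\mu_q(W\setminus A_a)$ depend on $q_a$. Applying (γ) with $q_a$ replaced by the point mass at $y$ gives $\kappa(y)=1-\mu_q(W\setminus A_a)=\mu_q(A_a)$. □

**Proof of Theorem 2.** Lemma 2 gives the equivalence of (b) and (c). If they hold, Lemmas 1 and 2 show that the posterior on $W$ is the stated $\mu_q$, and (8) gives (a).

Assume (a), and take the blocks of Theorem 1(ii). Divide each block into pieces according to antecedent. Each piece is a question whose answer is a subvector of $T$. We claim that the pieces of a block $I$ have mutually independent answers.

Otherwise, choose a minimal dependent set $J$ of those pieces. Then $|J|\ge2$, and there are centered functions for which $G(J)\ne0$ while $G$ vanishes on the nonempty proper subsets of $J$. For $b\in J$, the vector $T_I$ is independent of the event $A_b$. Thus (7) gives

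$$\mu\Big(\bigcup_{a\in J}A_a\Big)\,G(J)=\mu(A_b)\,G(J).$$

Since $\mu$ is strictly positive, every $A_b$ with $b\in J$ equals the union. This is impossible, because different pieces of a block have different antecedents.

The blocks are mutually independent, so all the pieces are mutually independent. The answers to the original questions are made up of disjoint collections of pieces, and (b) follows. □

**Proof of the Corollary.** By Theorem 2, we may use condition (β).

(i) Suppose the nesting condition holds. If the antecedents in $J$ have no common world, then $M(J)=0$. Otherwise they form a chain. On its smallest member, all factors except that member's own are constant. Its own factor is centered, so again $M(J)=0$.

Conversely, let $A$ and $B$ be distinct intersecting antecedents. Let $g$ and $h$ be their functions $Y_a$, with values recoded injectively as real numbers. Condition (β) says that, for every strictly positive $\mu$,

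$$\sum_{w\in AB}\mu(w\mid AB)\,\big(g(w)-E_\mu[g\mid A]\big)\big(h(w)-E_\mu[h\mid B]\big)=0. \tag{9}$$

If neither function were constant on $AB$, some two worlds of $AB$ would differ in both $g$ and $h$. Letting $\mu$ tend to equal masses on those two worlds would contradict (9). So we may assume that $g$ is constant on $AB$. It then takes a different value at some $u\in A\setminus B$.

Suppose $B\not\subset A$. Take any $v\in B\setminus A$ and $w\in AB$. Let $\mu$ be proportional to $1,1,\varepsilon$ at $u,v,w$ and to $\varepsilon^2$ elsewhere. As $\varepsilon\to0$, (9) becomes

$$(g(w)-g(u))(h(w)-h(v))=0.$$

Hence $h(w)=h(v)$ for all such $v$ and $w$. This makes $h$ constant on $B$, a contradiction.

(ii) Under the uniform prior, rules with the same antecedent have independent truth values. So (b) is equivalent to independence of all the rules, and we may apply Lemma 2 with one question per rule. The centered functions are then multiples of the $\pm1$ truth values of the consequents.

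If the antecedents in $J$ are jointly satisfiable, their intersection is a subcube. Then $M(J)$ vanishes for all centered functions exactly when some variable is a consequent an odd number of times in $J$ and occurs in no antecedent of $J$. Each of the two forbidden configurations therefore violates (β). If both are absent, every jointly satisfiable $J$ has distinct consequents and no cycle. One of its consequents then occurs in none of its antecedents, so $M(J)=0$. □

**Proof of Theorem 3.** Suppose the description is well posed. Regard a response $z$ as a table of point masses. Some ordering has answers $z$, and its first world solves $z$. So every response has a solution.

Choose a response uniformly at random. If $w$ belongs to $d_i(w)\ge1$ members of $\mathcal A_i$, it is a solution with probability

$$\prod_i|V_i|^{-d_i(w)}\le\frac1{|W|}.$$

The expected number of solutions is therefore at most one. Since there is always at least one, there is always exactly one, and every $d_i(w)$ equals 1.

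Conversely, assume that the $\mathcal A_i$ are partitions and that every response has exactly one solution. Draw the entries of a response independently from a table $q$. Computing the expected number of solutions gives

$$\sum_w\prod_iq_{i,A_i(w)}(w_i)=1. \tag{10}$$

Let $\mu$ be uniform. In (10), take $q_{i,A}$ to be the point mass at $v$ and all other entries to be uniform. This gives

$$1-\mu(A)+|V_i|\,\mu(A,\ X_i=v)=1.$$

So each $\mu_{i,A}$ is uniform on $V_i$. It follows that $\mu_q$ is the product in (3), and that (10) is condition (γ). By Lemma 2, the answers are independent and uniform under the uniform measure on $\Omega$. Hence $P_\pi$ is a probability measure under which they are independent with distributions $\pi_{i,A}$. In particular, the description is well posed.

Lemma 1 now gives $Q=P_q$. Clauses (ii) and (iii) follow from the last part of Lemma 2.

For (i), restrict the description to the closed set of variables. Every response for the restriction has a solution, obtained by extending the response and restricting its solution. By the counting argument above, that solution is unique. The actual values of the variables in the closed set are therefore a function of the answers to their own questions. Those answers have the same joint distribution under $P_\pi$ and $P_q$. □

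**Proof of Theorem 4.** Draw worlds uniformly and independently. Let $\xi_l=\pm1$ be the sign of $C$ in draw $l$, and let $N_i$ be the first draw in which $A_i$ is true. The $N_i$ are independent of one another and of $\xi$, and $N_i=l$ with probability $2^{-l}$. The signed truth value of $A_i\,\Box\!\!\to C$ is $Z_i=\xi_{N_i}$. Given $\xi$, the $Z_i$ are thus independent with common mean

$$y=\sum_{l\ge1}2^{-l}\xi_l.$$

The $\xi_l$ are independent fair signs, so $y$ is uniform on $[-1,1]$. Consequently $E\prod_{i\in J}(1+t_iZ_i)$ is the integral $G(J)$ of the theorem.

Every sign vector has positive probability, so $p$ is interior to the polytope and the posterior is some $Q_x$. With $t_i=(x_i-1)/(x_i+1)$, its density is $\prod_i(1+t_iZ_i)/G([k])$. Since

$$E[Z_i(1+t_iZ_i)\mid\xi]=y+t_i,$$

the constraints are exactly (4). Any solution of (4) in $(-1,1)^k$ gives the posterior, and the density determines $t$, so the solution is unique. Equation (6) now gives (5).

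Define $G_0$ like $G$, but with $y$ uniform on $\{-1,1\}$. By (5), the marginal on the causes is proportional to $G_0(U)\,G([k]\setminus U)$. Let $H$ be either $G_0$ or $G$. For distinct $i,j\notin J$, expansion gives

$$H(J\cup\{i,j\})H(J)-H(J\cup\{i\})H(J\cup\{j\})=t_it_j\,H(J)^2\,\mathrm{Var}_J(y).$$

Here the variance is taken after reweighting the relevant distribution of $y$ by $\prod_{l\in J}(1+t_ly)$, and it is positive. The odds ratio of $A_i$ and $A_j$, given the other causes, is thus a product of two ratios, one from $G_0$ and one from $G$. Both are greater than, equal to, or less than 1 according as $t_it_j$ is positive, zero, or negative. This proves the claim about covariance.

Mutual independence therefore requires that at most one $t_i$ be nonzero. This also suffices, since then $G_0=G=1$. If $t_j=0$ for all $j\ne i$, (4) reads $2p_i-1=t_i$ and $2p_j-1=t_i/3$. By uniqueness of $t$, this case occurs exactly when $p_j=(1+p_i)/3$ for all $j\ne i$. □

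**Proof of the Proposition.** Counting the linear extensions $e(\Pi)$ of a partial order $\Pi$ of height two is #P-complete (Dittmer and Pak [20]). Identify the elements of $\Pi$ with distinct atoms, using at most $2|\Pi|$ atoms in all. Give $u\,\Box\!\!\to C$ probability 1 for each minimal element $u$, and give $v\,\Box\!\!\to C$ probability 0 for every other element $v$. Give $(u\vee v)\,\Box\!\!\to C$ probability 1 whenever $u<v$.

MAXENT conditions the uniform prior on these requirements. Given the first two kinds, the third says that $u$ first appears before $v$ does. Under the prior, the order in which atoms first appear is uniform. It is also independent of the truth values of the counterfactuals with a single atom as antecedent, as one sees by swapping the two worlds within an atom. The posterior order of the atoms is therefore uniform among those that extend $\Pi$.

Conditional on the actual atom belonging to $\Pi$, a minimal element $u$ thus has posterior probability $e(\Pi-u)/e(\Pi)$. Removing minimal elements one at a time and multiplying these probabilities gives $1/e(\Pi)$. □
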